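# The genealogy of sequential quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward smoothing estimates the past of a hidden Markov process from the ancestral lines of a particle filter. Gerber and Chopin (2017) showed that it is consistent within sequential quasi-Monte Carlo (SQMC) when whole trajectories are sorted, and expected the lines to coalesce as in an ordinary particle filter. We ask how accurate the genealogy of SQMC is, and how accurate it can be, for smooth and strongly mixing models. With scrambled nets and the usual sort, the mean square error at lag $k\ge2$ has exact order $\min(1,k/N)$, so the quasi-Monte Carlo rate is lost entirely. However, there are low-discrepancy point sets, chosen online, for which the same algorithm has error $N^{-1}(\log N)^{\mathcal O(1)}$ in the extreme norm on every time window of fixed length, uniformly in the lag and the horizon. A fixed fraction of the lines then survives for ever. The rate is optimal up to logarithms, the fraction is optimal over the class of models, and windows cannot be replaced by arbitrary pairs of times.

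## 1. Introduction

A particle filter for a state-space model builds a tree. The lines leading from its $N$ current particles back to time zero approximate the smoothing distribution, and using them in this way is called forward smoothing. Its weakness is that the lines merge. For standard filters, Jacob et al. (2015) bound the expected distance to the most recent common ancestor by $\mathcal O(N\log N)$, and Koskela et al. (2024) give conditions for convergence to Kingman's coalescent. The usual remedies abandon the tree. They truncate the lag (Olsson et al., 2008), stitch pieces of trajectories together (Duffield and Singh, 2022), or add backward draws (Douc et al., 2011; Olsson and Westerborn, 2017; Dau and Chopin, 2023).

SQMC (Gerber and Chopin, 2015) drives the filter with low-discrepancy point sets. Gerber and Chopin (2017, Section 4), henceforth GC, prove that its genealogy is consistent at a fixed horizon, provided the Hilbert sort acts on whole trajectories. They add that they see no reason for it to escape coalescence.

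The later rates that we know of concern the current state only. Li et al. (2022) obtain a mean square error $\mathcal O(N^{-1-4/(d(d+4))})$ at a fixed time in dimension $d\ge2$. Gerber (2025) obtains a time-uniform error $N^{-1/2}$, up to logarithms, in a scalar Gaussian model. Du et al. (2026) treat arrays of Metropolis chains at a fixed horizon.

This paper asks what the ancestral lines of SQMC are worth. The answer depends on the point sets, and is not determined by their discrepancy. For scrambled nets and the usual sort, the pessimism of GC is justified (Theorem 1). Our main result (Theorem 2) is that other low-discrepancy point sets give an error of nearly $1/N$ at all lags and horizons, in every dimension, with no backward pass and no knowledge of future observations. We know of no earlier bound for a genealogical smoother that is uniform in the lag and better than the Monte Carlo rate. Theorem 3 shows in what sense this result is optimal.

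Section 2 fixes the model and the algorithm, and Section 3 gives two tools. Sections 4 and 5 treat scrambled nets and the new point sets respectively. Section 6 concludes, and proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Model and related notations

Consider a Feynman–Kac model on $\mathcal X=[0,1)^d$ with initial density $m_0$, transition densities $m_t(x,y)$ and potentials $G_t(x_t)$. In a state-space model, $G_t$ is the likelihood of the observation at time $t$. Put
$$q_t(x,y)=G_{t-1}(x)m_t(x,y),\qquad \eta_T(\mathrm dx_{0:T})\propto m_0(x_0)\prod_{t=1}^Tq_t(x_{t-1},x_t)\,\mathrm dx_{0:T}.$$
In the notation of GC, $\eta_T=\widetilde{\mathbb Q}_{T-1}\otimes m_T$. Its marginal on the times $0:T-1$ is the smoothing distribution.

We write $p(f)$ for the integral of $f$ against a measure or density $p$, and $\lambda$ for Lebesgue measure. The density $\bar p_t$ of $x_t$ under $\eta_t$ satisfies $\bar p_0=m_0$ and $\bar p_t(y)=\bar p_{t-1}(q_t(\cdot,y))/\bar p_{t-1}(G_{t-1})$. Under $\eta_T$, the density of $x_{t-1}$ given $x_{t:T}$ is
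$$x\mapsto\frac{\bar p_{t-1}(x)\,q_t(x,x_t)}{\bar p_{t-1}(q_t(\cdot,x_t))}.\tag{1}$$

We use the following assumptions.

- **(A1)** For an integer $M\ge2$, $1\le q_t\le M$ for all $t\ge1$. The density $m_0$ is continuous, with values in $[1/M,M]$.
- **(A2)** Each $q_t$ extends to a $C^{2d}$ function on $[0,1]^{2d}$, whose derivatives of order at most $2d$ are bounded by a constant $A$ independent of $t$.

Potentials may be rescaled freely, so (A1) only bounds the ratio $\sup q_t/\inf q_t$. Since $G_{t-1}(x)=\int q_t(x,y)\,\mathrm dy$, it gives $1\le G_t\le M$ and $1/M\le m_t,\bar p_t\le M$. Under (A2), the functions $G_{t-1}$, $m_t$ and $\bar p_t$, $t\ge1$, are bounded in $C^{2d}$ uniformly in $t$.

### 2.2 Extreme norm

A box is a product of intervals of any kind, and $\|\pi-\pi'\|_{\mathrm E}$ is the supremum of $|\pi(B)-\pi'(B)|$ over boxes. We write $\mathcal S(z^{1:N})=N^{-1}\sum_n\delta_{z^n}$. The discrepancy of a point set is $D(\mathbf u^{1:N})=\|\mathcal S(\mathbf u^{1:N})-\lambda\|_{\mathrm E}$.

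Call $\psi:[0,1]^n\to\mathbb R$ *$C$-smooth* if its mixed derivatives $\partial_I\psi$, $I\subseteq1:n$, are continuous and bounded by $C$. Then
$$\psi(y)=\sum_I\int_{[0,1]^I}\partial_I\psi(a_I,0)\,\mathbf 1\{y_I\ge a_I\}\,\mathrm da_I.$$
This gives a form of the Koksma–Hlawka inequality. If a signed measure $\sigma$ has $|\sigma(B)|\le\delta$ for all boxes, then for every box $B'$,
$$\Big|\int\mathbf 1_{B'}(z)\psi(y)\,\sigma(\mathrm dz,\mathrm dy)\Big|\le2^nC\delta.\tag{2}$$

### 2.3 Sequential quasi-Monte Carlo

Let $F_{m_t}(x,\cdot)$ be the Rosenblatt transform of $m_t(x,\cdot)$, that is, the vector of its successive conditional distribution functions. Each particle carries its trajectory $z_t^n\in\mathcal X^{t+1}$, whose last state is $x_t^n$.

> **Algorithm 1 (SQMC with trajectories).**
> At time $0$, take $\mathbf u_0^{1:N}$ in $[0,1)^d$ and set $z_0^n=F_{m_0}^{-1}(\mathbf u_0^n)$. At time $t\ge1$:
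> 1. Compute weights $W_{t-1}^n\propto G_{t-1}(x_{t-1}^n)$ summing to one.
> 2. Cut $[0,1)$ into intervals $I_{t-1}^n$ of length $W_{t-1}^n$, arranged in increasing order of a key $\kappa_{t-1}(z_{t-1}^n)$.
> 3. Take $N$ points $\mathbf u_t^n=(u_t^n,v_t^n)$ in $[0,1)\times[0,1)^d$. If $u_t^n\in I_{t-1}^a$, set $z_t^n=\big(z_{t-1}^a,F_{m_t}^{-1}(x_{t-1}^a,v_t^n)\big)$.

In the usual *state sort*, the key is the Hilbert index of the last state. In the *path sort* of GC, it is the Hilbert index of the whole trajectory. We use only two properties of the Hilbert index: it is measurable and one-to-one, and it visits the interiors of the dyadic cubes of any given size one after the other.

We write
$$\mu_t=\mathcal S(x_t^{1:N}),\qquad p_0=m_0,\qquad p_t=\sum_nW_{t-1}^nm_t(x_{t-1}^n,\cdot).$$
Our estimate of $\eta_T$ is the equally weighted measure $\mathcal S(z_T^{1:N})$. It is available as soon as the observation at time $T-1$ is. For $S\subseteq0:T$, let $\mathcal E_T(S)$ be the extreme-norm distance between the marginals of $\mathcal S(z_T^{1:N})$ and $\eta_T$ on the times in $S$.

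With the state sort, low discrepancy does not even imply consistency. Take $d=1$, $m_t=G_t=1$ and $N$ a power of two. At every $t\ge1$ use the Hammersley points $N^{-1}(n+\frac12,\mathrm{rev}(n)+\frac12)$, $0\le n<N$, where $\mathrm{rev}$ reverses the binary digits. As $\mathrm{rev}$ is an involution, every trajectory has $x_3=x_1$.

## 3. Preliminary results

### 3.1 Exact selection from a short list

We shall confine ancestry to families of $M$ particles. Selecting in proportion to the weights inside such a family would leave a bias that does not vanish with $N$. The following rule has no bias.

Let $\mu$ be a probability measure on $\mathcal X$ and $f:\mathcal X\to[1,M]$ be measurable. Put $r=(f-1)/(M-1)$, $a=\mu(r)$ and
$$\theta=\frac1{1+\pi(a)},\qquad \pi(a)=\frac1{M-1}\sum_{i=0}^{M-2}\big\{(1-a)^i-(1-a)^{M-1}\big\}\in[0,1].$$
For $\mathbf x=(x^1,\dots,x^M)$, define a probability vector $\alpha(\mathbf x;f,\mu)$ by
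$$\alpha_j=\theta\,r(x^j)\prod_{l<j}\big(1-r(x^l)\big)\quad(j<M),\qquad\alpha_M=1-\sum_{j<M}\alpha_j.\tag{3}$$

**Lemma 1.** *Let $\bar\alpha_j(x)$ be obtained from $\alpha_j$ by setting $x^j=x$ and integrating the other arguments against $\mu$. Then*
$$\sum_{j=1}^M\bar\alpha_j(x)=\frac{f(x)}{\mu(f)}.$$
*Hence, if $x^1,\dots,x^M$ are i.i.d. from $\mu$ and $j\sim\alpha(\mathbf x;f,\mu)$, then $x^j$ has law $f\mu/\mu(f)$. One can sample $j$ using, on average, $\mathcal O(M)$ draws from $\mu$ and evaluations of $f$.*

See Appendix A.1 for a proof. The rule is a truncated rejection sampler, corrected by the two-coin Bernoulli factory of Gonçalves et al. (2017). Rejection sampling of backward kernels is due to Douc et al. (2011). Sharing a list of proposals between several targets appears in Murdoch and Green (1998), and a related selection problem in Sun et al. (2023).

### 3.2 Balancing independent draws

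**Lemma 2.** *Let $N\ge2$ and $K,P\le N$. Let $\nu_1,\dots,\nu_K$ be probability measures on a common space, and $\phi_1,\dots,\phi_P$ measurable maps from that space to $\mathbb R^{n}$. There is a randomised procedure that draws fewer than $2N$ samples from each $\nu_k$ and keeps one of them, $\xi^k$, so that with probability at least $1-N^{-3}$,*
$$\max_{i\le P}\ \sup_{B\text{ box}}\Big|\sum_{k=1}^K\big\{\mathbf 1_B(\phi_i(\xi^k))-\nu_k(\phi_i\in B)\big\}\Big|\le C_n\sqrt P\,(\log N)^{1+3n/2}.$$
*It uses $\mathcal O(PN^2(\log N)^{n+1})$ further operations.*

See Appendix A.2 for a proof. This is the classical method of repeated halving (Chazelle and Matoušek, 1996; see also Aistleitner and Dick, 2014, and Dwivedi and Mackey, 2024), run with the walk of Alweiss et al. (2021). Lacoste-Julien et al. (2015) have used optimised point sets inside a particle filter, for filtering.

## 4. Forward smoothing with scrambled nets

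Suppose that the point sets at different times are independent and have the following properties.

- **(S1)** For every square-integrable $f$, $\mathcal S(\mathbf u_t^{1:N})(f)$ has mean $\lambda(f)$ and variance at most $\Gamma\lambda(f^2)/N$.
- **(S2)** For $t\ge1$, the first coordinates $u_t^{1:N}$ consist of one uniform point in each stratum $[i/N,(i+1)/N)$, independently across strata. Given $u_t^{1:N}$, each $v_t^n$ is uniform.

Both hold for Sobol' points with nested uniform scrambling when $N$ is a power of two, with $\Gamma$ depending only on $d$ (Owen, 1998).

**Theorem 1.** *Consider Algorithm 1 with the state sort. Assume (A1), (A2), (S1), (S2), and that $\sup G_t-\inf G_t\ge\gamma>0$ for all $t$. Let $B\subset\mathcal X$ be a box with $0<\lambda(B)<1$. There are positive constants $c,C,N_0$, depending only on $d,M,A,\Gamma,\gamma$ and $\lambda(B)$, such that for $N\ge N_0$, $s\ge0$ and $T\ge s+2$,*
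$$c\min\Big(1,\frac{T-s}N\Big)\le\mathbb E\Big[\big\{\mathcal S(z_T^{1:N})(x_s\in B)-\eta_T(x_s\in B)\big\}^2\Big]\le C\min\Big(1,\frac{T-s}N\Big).$$

See Appendix A.3 for a proof. The mechanism takes two steps. A mutation interleaves particles with different pasts along the Hilbert curve. The next resampling then makes a rounding error at a positive fraction of the places where they meet. Some condition like $\gamma>0$ is needed, since with constant potentials every particle has exactly one child.

## 5. Forward smoothing with balanced point sets

### 5.1 Construction of the point sets

Fix a window length $w\ge1$. Let $N=KM$ and
$$\bar d=d(w+M),\qquad L=\lceil M^{M-1}\log N\rceil.$$
The particles are divided into $K$ families. Each family has $M$ numbered trajectories and an *age* in $0:L$. The age counts the steps since all members last chose the same parent.

We first describe a random *move* of one family. At time $0$, it consists of $M$ independent states $y^i\sim m_0$, the points $\mathbf u^i=F_{m_0}(y^i)$, and age $0$. At time $t\ge1$, let $\mathbf x$ list the last states of the family. Independently for $i\in1:M$:

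1. Draw $y^i$ from $p_t$.
2. If the age is less than $L$, draw $j_i\sim\alpha(\mathbf x;q_t(\cdot,y^i),\mu_{t-1})$. If it equals $L$, set $j_i=1$.
3. Let the new trajectory $z^i$ be that of member $j_i$, extended by $y^i$.
4. Let $\mathbf u^i=(u^i,F_{m_t}(x^{j_i},y^i))$, where $u^i$ is uniform on the interval that Algorithm 1 assigns to member $j_i$.

The new age is $0$ if $j_1=\dots=j_M$, and the old age plus one otherwise. Let $\nu_{t,k}$ be the law of the move of family $k$, given the past.

With $\mathbf y=(y^1,\dots,y^M)$, consider the following statistics of a move, for $i\in1:M$:

- **(a)** the pair $(z^i_{s:\min(s+w-1,t)},\mathbf y)$, for each $s$ with $\max(0,t-L-w)\le s\le t$, where the subscript selects times;
- **(b)** the pair $(\kappa_t(z^i),\mathbf y)$;
- **(c)** the point $\mathbf u^i$;
- **(d)** the new age.

There are $\mathcal O(\log N)$ of them, each of dimension at most $\bar d$.

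> **Algorithm 2 (balanced point set at time $t$).**
> Apply Lemma 2 to $\nu_{t,1},\dots,\nu_{t,K}$ and the statistics (a)–(d). Return the $N$ points $\mathbf u^i$ of the $K$ moves that are kept.

When Algorithm 1 is fed these points, it produces exactly the trajectories of the kept moves.

Statistics (a) and (b) contain the states of the whole family. This is because the survival of a trajectory depends on its competitors, through potentials that are not yet known. By (3) that dependence is smooth whatever the future potentials are, so it can be controlled in advance.

### 5.2 Time-uniform convergence

**Theorem 2.** *Assume (A1) and (A2), fix $w\ge1$, and let $N$ be a multiple of $M$. Consider Algorithm 1 with either sort. There is a constant $C=C(d,M,A,w)$, and there are deterministic point sets $\mathbf u_t^{1:N}$, $t\ge0$, with the following properties.*

1. *The point set $\mathbf u_t^{1:N}$ depends on the model only through $m_{0:t}$ and $G_{0:t-1}$, and*
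$$\sup_{t\ge0}D(\mathbf u_t^{1:N})\le C\,\frac{(\log N)^{2\bar d}}N.$$
2. *At every time there are $N/M$ trajectories no two of which share a particle.*
3. *The errors on windows satisfy*
$$\sup_{s\ge0}\ \sup_{T\ge s}\ \mathcal E_T\big(s:\min(s+w-1,T)\big)\le C\,\frac{(\log N)^{2\bar d+1}}N.$$

*For the random point sets of Algorithm 2, property 2 always holds. The bound in 1 for any given $t$, and the bound in 3 for any given $s$ and all $T\ge s$, each hold with probability at least $1-N^{-2}$.*

See Appendix A.4 for a proof. At a fixed horizon, the choice $w=T+1$ gives a rate of nearly $1/N$ on the whole path space, even with the state sort. With that sort, Lemmas 1 and 2 bound the expected cost of one step by $\mathcal O(N^2(\log N)^{\bar d+2})$. Up to logarithms, this is the cost of one backward step in GC.

### 5.3 Optimality

Any $N$ equally weighted points have an atom of mass at least $1/N$, so the power of $N$ in Theorem 2 is optimal. The next result concerns its other two features.

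**Theorem 3.**

1. *For every integer $M\ge2$ and $\epsilon>0$, there are a model satisfying (A1) and (A2), a time $T$ and a number $\Delta>0$ with the following property. For any $N$ and any point sets such that $\mathcal E_t(0:t)\le\Delta$ for all $t\le T$, at most $(1/M+\epsilon)N$ initial particles have descendants at time $T$.*
2. *Let $m_t=G_t=1$ and $T\ge2N$. For any $N$ trajectories there are times $s<t\le T$ with $\mathcal E_T(\{s,t\})\ge(32N)^{-1/2}$.*

See Appendix A.5 for a proof. By part 1, no consistent forward smoother keeps more than the fraction $1/M$ of its lines throughout the class. By part 2, no set of $N$ trajectories beats the Monte Carlo rate uniformly over all pairs of times.

## 6. Conclusion

The same SQMC algorithm, run with point sets of discrepancy $N^{-1+o(1)}$, can have an inconsistent genealogy, a genealogy that deteriorates at the Monte Carlo speed, or one that stays nearly optimal for ever.

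The last possibility comes with limitations. The point sets are adapted to the particles, and their construction evaluates $q_t$. Their discrepancy carries a higher power of $\log N$ than that of a net. The constants grow very quickly with $M$, and we make no claim of practical efficiency. We have not treated unbounded state spaces, or scrambled nets combined with the path sort.

## A. Proofs

### A.1 Exact selection: proof of Lemma 1

Put $S=\sum_{i=0}^{M-2}(1-a)^i$, so that $aS=1-(1-a)^{M-1}$. Since $\mu(f)=1+(M-1)a$,
$$(M-1)(1+\pi(a))=S+(M-1)aS=S\mu(f).$$
Thus $\theta S=(M-1)/\mu(f)$. It follows that
$$\sum_{j<M}\bar\alpha_j(x)=\theta S\,r(x)=\frac{f(x)-1}{\mu(f)},\qquad\bar\alpha_M(x)=1-\theta Sa=\frac1{\mu(f)},$$
which proves the identity.

A coin of bias $a$ is obtained by drawing $x\sim\mu$ and tossing a coin of bias $r(x)$. For a coin of bias $\pi(a)$, draw $i$ uniformly from $0:M-2$ and toss $M-1$ coins of bias $a$. Declare success if the first $i$ fail but not all of them fail.

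For a coin of bias $\theta$, repeat the following round: with probability $1/2$ return success; otherwise toss a $\pi(a)$-coin and return failure if it succeeds. This returns success with probability $1/(1+\pi(a))$, after at most two rounds on average.

Finally, if the $\theta$-coin succeeds, scan $j=1,\dots,M-1$ and accept $j$ with probability $r(x^j)$. If it fails, or no index is accepted, return $M$. ∎

### A.2 Balancing: proof of Lemma 2

We use Theorem 1.1 of Alweiss et al. (2021). Given $\beta>0$ and $l$ vectors of Euclidean norm at most one in $\mathbb R^m$, their walk finds, with probability at least $1-\beta$, signs whose signed sum has supremum norm $\mathcal O(\log(lm/\beta))$. It makes one inner product and one vector addition per input. If it fails, we take arbitrary signs. Constants below depend only on $n$.

Let $J$ be the power of two in $[N,2N)$, and draw independent $\xi^{k,l}\sim\nu_k$ for $l\le J$. For fixed $i$, put
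$$Y=\sup_B\Big|\frac1J\sum_{k,l}\big\{\mathbf 1_B(\phi_i(\xi^{k,l}))-\nu_k(\phi_i\in B)\big\}\Big|.$$
Boxes cut out at most $(KJ+1)^{2n}$ subsets of the sample. Symmetrisation and the maximal inequality for Rademacher sums give $\mathbb EY\le C\sqrt{(K/J)\log N}$. McDiarmid's inequality gives $\mathbb P(Y>\mathbb EY+x)\le e^{-2x^2J/K}$. As $K\le J$, we have $Y\le C\sqrt{\log N}$ except with probability $N^{-5}$.

For each $i$ and each coordinate of $\phi_i$, rank the distinct sampled values. Call a product of dyadic intervals of ranks a *cell*. For each $i$, a sample lies in at most $(C\log N)^n$ cells, and the trace of any box on the sample is a disjoint union of at most $(C\log N)^n$ cells. Let $\Psi(\xi)$ be the vector of indicators of all cells, for all $i$. Then $\|\Psi(\xi)\|_2^2\le P(C\log N)^n$, and the dimension of $\Psi$ is polynomial in $N$.

Suppose that $J'\ge2$ samples remain for each $k$. Pair them within each $k$, and apply the walk, with $\beta=N^{-5}$, to the differences $\Psi(\xi)-\Psi(\xi')$ scaled by a common factor. From each pair keep the member that receives a plus sign. The sum of $\Psi$ over the remaining samples, divided by their number per $k$, then changes by $1/J'$ times the signed sum.

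Summing over $J'=J,J/2,\dots,2$, the total change for any cell is at most $C\sqrt P(\log N)^{1+n/2}$. Decomposing a box into cells and adding $Y$ gives the stated bound. The failure probability is at most $(P+\log_2J)N^{-5}\le N^{-3}$. The cost is that of handling $\mathcal O(N^2)$ sparse vectors with $\mathcal O(P(\log N)^n)$ entries each, with a further logarithm for addressing. ∎

### A.3 Scrambled nets: proof of Theorem 1

Constants depend only on the quantities listed in the theorem. Let $\mathcal F_t$ be generated by the point sets up to time $t$.

**Step 1: decomposition and upper bound.** We use the standard telescoping of particle errors (Del Moral, 2004). Let $\beta_T=1$ and $\beta_{t-1}(x)=\int q_t(x,y)\beta_t(y)\,\mathrm dy$, so that $\sup\beta_t\le M\inf\beta_t$.

Let $\psi_t(x_{0:t})=\eta_T(x_s\in B\mid x_{0:t})$. For $t\ge s$ this is $\mathbf 1_B(x_s)$, which we call the *type* of the trajectory. For $t<s$ its oscillation is at most $(1-1/M)^{s-t}$, because the transition density of $\eta_T$ into time $\ell$ is at least $M^{-1}\beta_\ell/\lambda(\beta_\ell)$. Put
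$$R_{-1}=R_*=\eta_T(x_s\in B),\qquad R_t=\frac{\sum_n\beta_t(x_t^n)\psi_t(z_t^n)}{\sum_n\beta_t(x_t^n)},\qquad e_t=\mathbb E(R_t-R_*)^2.$$
The quantity to be estimated is $e_T$.

Let $b_t=\beta_t/p_t(\beta_t)$, which takes values in $[1/M,M]$. Then $R_t-R_{t-1}=\Delta_t/Y_t$, where
$$\Delta_t=\frac1N\sum_nb_t(x_t^n)\{\psi_t(z_t^n)-R_{t-1}\},\qquad Y_t=\frac1N\sum_nb_t(x_t^n).$$
We have $\int q_t\beta_t\psi_t\,\mathrm dx_t=\beta_{t-1}\psi_{t-1}$. By (S1), given $\mathcal F_{t-1}$, the means of $\Delta_t$ and $Y_t$ are therefore $0$ and $1$. Their variances are at most $C\,\mathrm{osc}(\psi_t)^2/N$ and $C/N$. Writing $\Delta_t/Y_t=\Delta_t+\Delta_t(1-Y_t)/Y_t$, we get
$$\mathbb E[(R_t-R_{t-1})^2\mid\mathcal F_{t-1}]\le\frac{C\,\mathrm{osc}(\psi_t)^2}N,\qquad\big|\mathbb E[R_t-R_{t-1}\mid\mathcal F_{t-1}]\big|\le\frac CN.$$
Minkowski's inequality gives $e_s\le C/N$. Expanding the square gives
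$$|e_{t+1}-e_t|\le\frac CN,\qquad e_{t+1}\ge e_t+\frac{\mathbb E\Delta_{t+1}^2}{M^2}-\frac{C\sqrt{e_t}}N.\tag{4}$$
Since $e_T\le1$, the upper bound follows.

**Step 2: reduction of the lower bound.** The density of $x_s$ under $\eta_T$ is $\bar p_s\beta_s/\bar p_s(\beta_s)\ge M^{-2}$. Hence $R_*\in[2\epsilon_0,1-2\epsilon_0]$ for a constant $\epsilon_0>0$. We shall show that, for large $N$ and $s<t<T$,
$$\mathbb E[\Delta_{t+1}^2\mid\mathcal F_{t-1}]\ge c_1/N\quad\text{on the event }\{|R_{t-1}-R_*|\le\epsilon_0\}.\tag{5}$$
This event has probability at least $1-e_{t-1}/\epsilon_0^2\ge1-(e_t+C/N)/\epsilon_0^2$. By (4) there are then constants $e_*,c_2>0$ such that, for large $N$:

- if $e_t\le e_*$, then $e_{t+1}\ge e_t+c_2/N$;
- if $e_t>e_*$, then $e_{t+1}\ge e_*/2$.

By induction, $e_T\ge\min\{e_*/2,c_2(T-s-1)/N\}$, which is the lower bound. It remains to prove (5). We condition on $\mathcal F_{t-1}$ and work on the event in (5).

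**Step 3: the types are interleaved.** Each type has total weight at least $\epsilon_0/M^2$ at time $t-1$. So the number of particles at time $t$ of a given type in a set of volume $v$ has mean between $\epsilon_0Nv/M^3$ and $MNv$. By (S1), its variance is at most $\Gamma$ times its mean.

Call *small* the dyadic cubes whose volume $v$ lies in $[\Lambda/N,2^d\Lambda/N)$. Call a small cube *mixed* if it holds at most $J=\lceil2^{d+3}M\Lambda\rceil$ particles and each of its $2^d$ dyadic children holds both types. By the inequalities of Markov and Chebyshev, we can fix the constant $\Lambda$ so that each small cube is mixed with probability at least $3/4$.

Almost surely no particle lies on a dyadic boundary, so the particles of a dyadic cube are consecutive in the Hilbert order. The type therefore changes at least twice inside a mixed cube. Thus a mixed cube contains a *run*: a block of $j\le J$ consecutive particles of one type, preceded and followed in the cube by the other type.

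**Step 4: many strata contain both types.** Some first derivative of $G_t$ reaches $\gamma/d$ in absolute value. By (A2), it exceeds $\gamma/(2d)$ in absolute value throughout a dyadic cube $Q$ of constant size.

Put $g=G_t/\mu_t(G_t)$, so that $NW_t^n=g(x_t^n)\in[1/M,M]$. For $\zeta>0$ let
$$Z=\{x\in Q:\ \mathrm{dist}(jg(x),\mathbb Z)<3\zeta\text{ for some }j\in1:J\}.$$
The values of $g$ in $[0,M]$ that define $Z$ form a set of measure at most $6MJ\zeta$. Integrating along the direction of the large derivative gives $\lambda(Z)\le CJ\zeta$, whatever the value of $\mu_t(G_t)\in[1,M]$. Fix a constant $\zeta\le1/M$ such that $\lambda(Z)\le\lambda(Q)/4$.

At most a quarter of the small cubes in $Q$ are then contained in $Z$. So the expected number of mixed cubes in $Q$ that contain a point $x\notin Z$ is at least $\lambda(Q)/(2v)\ge cN$.

Take a run of $j$ particles in such a cube. Its intervals $I_t^n$ form an interval of length $\ell/N$, with $|\ell-jg(x)|\le CJv^{1/d}\le\zeta$ for large $N$. Hence $\mathrm{dist}(\ell,\mathbb Z)\ge2\zeta$, and one endpoint of this interval is at distance at least $\zeta/N$ from $N^{-1}\mathbb Z$.

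That endpoint separates two intervals $I_t^n$ of different types, each of length at least $1/(MN)\ge\zeta/N$. In the stratum containing it, each type therefore occupies a fraction at least $\zeta$. Different cubes give different endpoints, and a stratum contains at most $M+1$ endpoints. The expected number of such strata is thus at least $c'N$.

**Step 5: conclusion.** By (S2), the conditional mean of $\Delta_{t+1}$ given $\mathcal F_t$ and $u_{t+1}^{1:N}$ is $N^{-1}\sum_nf(u_{t+1}^n)$, where
$$f(u)=\{\psi_t(z_t^a)-R_t\}\int m_{t+1}(x_t^a,y)\,b_{t+1}(y)\,\mathrm dy\qquad\text{for }u\in I_t^a.$$
On type $1$ we have $f\ge(1-R_t)/M$, and on type $0$ we have $f\le-R_t/M$. Values of $f$ on different types thus differ by at least $1/M$. The strata are sampled independently, and each stratum found in Step 4 contributes at least $\zeta^2/(MN)^2$ to the variance given $\mathcal F_t$. Jensen's inequality now gives (5). ∎

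### A.4 Time-uniform convergence: proof of Theorem 2

Constants depend only on $d,M,A,w$. We may assume that $N$ is large, as the bounds are otherwise trivial. Property 2 holds by construction: take one trajectory from each family.

Put $\delta=C_0(\log N)^{2\bar d}/N$, with $C_0\ge1$. Call step $t$ *balanced* if the kept moves $\xi_t^k$ satisfy
$$\Big|\frac1K\sum_k\big\{\mathbf 1_B(\phi(\xi_t^k))-\nu_{t,k}(\phi\in B)\big\}\Big|\le\delta\tag{6}$$
for every statistic $\phi$ in (a)–(d) and every box $B$. Since $\bar d\ge3$, we have $3(\bar d+1)/2\le2\bar d$. By Lemma 2, for a suitable $C_0$, each step is balanced with conditional probability at least $1-N^{-3}$, whatever the past. Almost surely the new states are also distinct, and each $u^i$ is interior to its interval.

To obtain the deterministic point sets, choose at each step one outcome with all these properties. The choice involves only $m_{0:t}$ and $G_{0:t-1}$.

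Call $t$ *good* if the steps from $\max(0,t-L-1)$ to $t$ are balanced. We prove the bound in 1 when $t$ is good, and the bound in 3 when $s,\dots,s+w+L$ are good. Each condition involves $\mathcal O(\log N)$ steps, so both versions of the theorem follow.

**Step 1: comparison with ideal moves.** The *ideal* move at time $t\ge1$ uses $\bar p_t$ in place of $p_t$ and $\bar p_{t-1}$ in place of $\mu_{t-1}$, and it draws $j_i$ from $\alpha$ whatever the age. Let $\bar\nu_{t,k}$ be its law for family $k$, and put $\bar\nu_{0,k}=\nu_{0,k}$. We claim that for good $t\ge1$,
$$\|p_{t-1}-\bar p_{t-1}\|_{\mathrm{TV}}+\|\mu_{t-1}-\bar p_{t-1}\|_{\mathrm E}\le C\delta,\qquad\frac1K\sum_k\|\nu_{t,k}-\bar\nu_{t,k}\|_{\mathrm{TV}}\le C\delta.\tag{7}$$

Put $\varepsilon=M^{1-M}$, so that $(1-\varepsilon)^L\le1/N$. Let $\rho_\ell=\mathrm{osc}\log(p_\ell/\bar p_\ell)$ be the projective distance between $p_\ell$ and $\bar p_\ell$. Then $\rho_0=0$ and $\rho_\ell\le4\log M$.

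By Birkhoff (1957), a positive kernel of projective diameter $\Theta$ contracts this distance by the factor $\tanh(\Theta/4)$. For $q_{\ell+1}$ we have $\Theta\le2\log M$, so the factor is at most $(M-1)/(M+1)\le1-\varepsilon$.

If step $\ell$ is balanced, statistic (a) gives $\|\mu_\ell-p_\ell\|_{\mathrm E}\le\delta$. By (2), the numbers $\mu_\ell(q_{\ell+1}(\cdot,y))$ and $p_\ell(q_{\ell+1}(\cdot,y))$ then differ by at most $C\delta$. Both are at least one, and the first is proportional to $p_{\ell+1}(y)$. Therefore
$$\rho_{\ell+1}\le(1-\varepsilon)\rho_\ell+C\delta.$$
For good $t$ this yields $\rho_{t-1},\rho_t\le C\delta$, and the first part of (7) follows.

The vector $\alpha$ depends on $\mu$ only through $\mu(r)$, and is Lipschitz in that number. By (2) and the bounds just proved, $\|\nu_{t,k}-\bar\nu_{t,k}\|_{\mathrm{TV}}\le C\delta$ for every family of age less than $L$.

It remains to count the families of age $L$. In a move the indices $j_1,\dots,j_M$ are i.i.d. on $1:M$, so they coincide with probability at least $\varepsilon$. Let $f_\ell(\tau)$ be the fraction of families of age $\tau$ after step $\ell$. If that step is balanced, statistic (d) gives
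$$f_\ell(\tau+1)\le(1-\varepsilon)f_{\ell-1}(\tau)+\delta.$$
For good $t>L$ we get $f_{t-1}(L)\le(1-\varepsilon)^L+\delta/\varepsilon\le C\delta$. For $t\le L$ we have $f_{t-1}(L)=0$. This proves (7).

**Step 2: ancestral lines under ideal moves.** Write $\alpha^t(\mathbf x;y)=\alpha(\mathbf x;q_t(\cdot,y),\bar p_{t-1})$. Start from a family at time $t<T$ with last states $\mathbf x$, and run ideal moves up to time $T$. The new states at all these times are independent, and the parents can be chosen with further independent uniforms.

Pick a member uniformly at time $T$ and follow its line backwards. The line down to time $\ell$ is determined by the states of times at least $\ell$ and the uniforms of times greater than $\ell$. If $\ell>t+1$, the $M$ states at time $\ell-1$ are independent of these and i.i.d. from $\bar p_{\ell-1}$. By Lemma 1, the next state on the line has the backward density (1).

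Hence $x_{t+1:T}$ has the same law as under $\eta_T$. Given these states, the line passes through member $j$ at time $t$ with probability $\alpha_j^{t+1}(\mathbf x;x_{t+1})$. In the same way, if all moves from time $0$ are ideal, the whole line has law $\eta_T$.

**Step 3: the error on a window.** Fix $s\le T$, put $s'=\min(s+w-1,T)$, and let $B=B_s\times\dots\times B_{s'}$ be a box. For a family at time $t\le T$, let $V_t$ be the probability that, after ideal moves up to time $T$, a uniformly chosen member has $x_{s:s'}\in B$.

By Step 2, $V_{s-1}$ is the constant $\eta_T(x_{s:s'}\in B)$; for $s=0$ we take this as the definition of $V_{-1}$. For $s\le t\le T$, and a family with trajectories $z^{1:M}$ and last states $\mathbf x$,
$$V_t=\sum_{j=1}^M\mathbf 1\{z^j_\ell\in B_\ell\text{ for }s\le\ell\le\min(s',t)\}\ \omega_{t,j}(\mathbf x).\tag{8}$$
Here $\omega_{T,j}=1/M$ and, for $t<T$,
$$\omega_{t,j}(\mathbf x)=\int\mathbf 1\{x_\ell\in B_\ell\text{ for }t<\ell\le s'\}\ \alpha_j^{t+1}(\mathbf x;x_{t+1})\ \eta_T(\mathrm dx_{0:T}).$$
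By (3) and (A2), each $\omega_{t,j}$ is $C$-smooth, uniformly in $t,T$ and $B$.

The Markov property gives $V_{t-1}(\xi_{t-1}^k)=\bar\nu_{t,k}(V_t)$. Therefore
$$\mathcal S(z_T^{1:N})(x_{s:s'}\in B)-\eta_T(x_{s:s'}\in B)=\sum_{t=s}^T\frac1K\sum_k\big\{V_t(\xi_t^k)-\bar\nu_{t,k}(V_t)\big\}.\tag{9}$$

Ages never exceed $L$, so the trajectories of a family at time $t-1$ agree up to time $t-L-2$. Suppose that $t\ge s'+L+2$. Then the indicators in (8) take a single value within a family, the same at times $t-1$ and $t$, and the $\omega$'s sum to one. The $t$-th term of (9) thus vanishes.

At most $L+w+1$ terms remain. Each has $t-s\le L+w$, so $t$ is good and the window in (8) occurs among the statistics (a). By (7), replacing $\bar\nu_{t,k}$ with $\nu_{t,k}$ changes the term by at most $C\delta$. By (6), (8) and (2), what is left is at most $C\delta$. So (9) is at most $C\delta\log N$ in absolute value, which proves property 3.

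**Step 4: the discrepancy of the point sets.** By statistic (c), $\mathcal S(\mathbf u_t^{1:N})$ is within $\delta$ in extreme norm of
$$\sigma_t=\frac1K\sum_k\nu_{t,k}(\mathbf u^1\in\cdot).$$
As $\sigma_0=\lambda$, let $t\ge1$ be good. It suffices to show that $\sigma_t([0,b)\times B')=b\lambda(B')+\mathcal O(\delta)$, uniformly over $b\in[0,1]$ and boxes $B'\subseteq[0,1)^d$.

Each slab $I_{t-1}^n\times[0,1)^d$ has mass at most $1/K$ under both $\sigma_t$ and $\lambda$. We may therefore assume that $b$ is an endpoint of one of the intervals. Since the keys are distinct, there is then an indicator $\chi(z)=\mathbf 1\{\kappa_{t-1}(z)\le\kappa_*\}$ such that $[0,b)$ is the union of the $I_{t-1}^n$ with $\chi(z_{t-1}^n)=1$, up to endpoints.

Let $z^{k,j}$ and $\mathbf x^k$ be the trajectories and last states of family $k$ at time $t-1$. By (7),
$$\sigma_t([0,b)\times B')=\frac1K\sum_k\sum_j\chi(z^{k,j})\,\psi_j(\mathbf x^k)+\mathcal O(\delta),\tag{10}$$
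where
$$\psi_j(\mathbf x)=\int\bar p_t(y)\,\alpha_j^t(\mathbf x;y)\,\mathbf 1\{F_{m_t}(x^j,y)\in B'\}\,\mathrm dy=\int_{B'}\left.\frac{\bar p_t(y)\,\alpha_j^t(\mathbf x;y)}{m_t(x^j,y)}\right|_{y=F_{m_t}^{-1}(x^j,v)}\mathrm dv.$$

We check that $\psi_j$ is $C$-smooth. The map $F_{m_t}$ is bounded in $C^{2d}$, and its Jacobian in $y$ is triangular with diagonal entries at least $M^{-2}$. By the implicit function theorem, $F_{m_t}^{-1}(x,v)$ is bounded in $C^{2d}$ as a function of $x$. By (3), the last integrand is a polynomial in functions that are bounded in $C^{2d}$, each depending on $x^j$ and at most one other $x^l$. A mixed derivative $\partial_I$ differentiates each such function at most $2d$ times, as required.

Now apply (6) at step $t-1$ to the statistics (b), together with (2). Up to $\mathcal O(\delta)$, the sum in (10) equals
$$\frac1K\sum_k\sum_j\nu_{t-1,k}\big[\chi(z^j)\psi_j(\mathbf x)\big].\tag{11}$$
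Under $\nu_{t-1,k}$ the trajectories $z^1,\dots,z^M$ are i.i.d., whatever the age, and their last states $x^l$ have density $p_{t-1}$. By (7), at a further cost $\mathcal O(\delta)$ we may integrate the $x^l$, $l\ne j$, against $\bar p_{t-1}$ instead.

Call the resulting function $\bar\psi_j(x^j)$. Lemma 1 and the recursion for $\bar p_t$ give
$$\sum_j\bar\psi_j(x)=\int\frac{\bar p_t(y)\,q_t(x,y)}{\bar p_{t-1}(q_t(\cdot,y))}\,\mathbf 1\{F_{m_t}(x,y)\in B'\}\,\mathrm dy=\frac{G_{t-1}(x)}{\bar p_{t-1}(G_{t-1})}\,\lambda(B').$$
So (11) equals
$$\frac{\lambda(B')}{\bar p_{t-1}(G_{t-1})}\cdot\frac1K\sum_k\nu_{t-1,k}\big[\chi(z^1)G_{t-1}(x^1)\big]+\mathcal O(\delta).$$
Use the statistics (b) once more to return to the actual particles. Then use (7) and (2) to replace $\bar p_{t-1}(G_{t-1})$ with $\mu_{t-1}(G_{t-1})$. The result is
$$\lambda(B')\sum_nW_{t-1}^n\chi(z_{t-1}^n)+\mathcal O(\delta)=b\lambda(B')+\mathcal O(\delta),$$
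which proves property 1. ∎

### A.5 Optimality: proof of Theorem 3

*Part 1.* Take $m_t=1$ and $G_t=G$, where $G$ is smooth, $1\le G\le M$, $\lambda(G)\le1+\epsilon$, and $G=M$ on a box $B$ of volume $a>0$. Under $\eta_t$ the state $x_t$ is uniform. Under $\eta_T$ the states $x_0,\dots,x_{T-1}$ are independent, and each lies in $B$ with probability $p=Ma/\lambda(G)$.

Put $f(x_{0:T})=T^{-1}\sum_{t<T}\mathbf 1_B(x_t)$. Both $f$ and $f^2$ are averages of indicators of boxes, so
$$\frac1N\sum_n\{f(z_T^n)-p\}^2\le\frac1T+3\Delta.$$
Suppose that $n_0$ trajectories at time $T$ have distinct initial ancestors. Then they pass through distinct particles at every time. At each time $t<T$ at most $N(a+\Delta)$ particles lie in $B$, so the sum of $f$ over these trajectories is at most $N(a+\Delta)$. By the Cauchy–Schwarz inequality,
$$n_0\,p\le N\Big(a+\Delta+\sqrt{1/T+3\Delta}\Big).$$
Since $a/p=\lambda(G)/M\le1/M+\epsilon/2$, it suffices to take $T$ large and $\Delta$ small.

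*Part 2.* This is the argument of Welch (1974). Let $\varphi(x)=1$ if the first coordinate of $x$ is below $1/2$, and $\varphi(x)=-1$ otherwise. Consider the matrix with entries $\mathcal S(z_T^{1:N})(\varphi(x_s)\varphi(x_t))$, $0\le s,t<2N$. It is a Gram matrix with unit diagonal and rank at most $N$, so the sum of its squared entries is at least $(2N)^2/N=4N$.

Some off-diagonal entry therefore has absolute value at least $(2N)^{-1/2}$. Since $\eta_T(\varphi(x_s)\varphi(x_t))=0$, that entry is a signed sum of the errors on four boxes. One of these errors is at least $(32N)^{-1/2}$. ∎
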